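# Elemental Sets and Maximal Breakdown in Sparse Structured Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** High breakdown regression estimators are usually computed from exact fits to subsets of $p$ observations. We ask how many such fits are needed to reach the maximal breakdown point when each row of the $n\times p$ design matrix has at most $s$ nonzero entries and the only dependencies among $p$ rows are those forced by the zeros. Let $d\ge3$ be the least number of rows whose deletion lowers the rank, and let $m=[(d-1)/2]$. It is shown that a number of fits independent of $n$ and $p$ suffices for all such designs if and only if $d>s$. In that case the worst-case number lies between $\max\{m+1,\rho^m\}$ and $(m+1)\rho^{Cm}$, where $\rho=d/(d-s)$ and $C$ is an absolute constant. For $d\ge50s^2$ it equals $2^sd$ up to factors polynomial in $s$. Without the assumption on dependencies, $d$ fits suffice when $s=2$, whereas replication can force a number exponential in $p$ when $s=3$.

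*Key words and phrases.* Breakdown point, structured regression, D-estimators, elemental sets, sparse design, transversal matroid.

## 1. Introduction

Since Rousseeuw (1984) introduced the least median of squares estimator, high breakdown regression has mostly been computed from *elemental sets*. One passes a hyperplane through $p$ observations, evaluates a robust objective function there, and keeps the best of many such fits. With a fraction $\varepsilon$ of outliers, a random $p$-subset is clean with probability about $(1-\varepsilon)^p$ [Rousseeuw and Leroy (1987)]. For designs in general position, Rousseeuw and Bassett (1991) showed that using all $p$-subsets preserves the breakdown point. Rousseeuw (1993) obtained a high breakdown point from a fixed list whose length is linear in $n$ but exponential in $p$.

Mili and Coakley (1996) developed breakdown theory for the model

$$\mathbf y=\mathbf X\boldsymbol\theta+\mathbf e \tag{1.1}$$

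without general position. Let $M$ be the largest number of rows of $\mathbf X$ in a hyperplane through the origin, and put

$$d=n-M,\qquad m=[(d-1)/2], \tag{1.2}$$

where $[\cdot]$ is the integer part. We call $d$ the *redundancy*. They proved that no regression equivariant estimator has a breakdown point above $(m+1)/n$, and that their D-estimators attain this value. Their motivating models are sparse and have hundreds or thousands of parameters, so that $2^p$ fits are out of the question. This suggests asking whether the cost of attaining their bound is really governed by $p$, or only by the number $s$ of parameters that enter one observation.

Earlier work on computation in structured regression treats other issues. Mili, Phaniraj and Rousseeuw (1991) developed resampling methods for power systems, Cho, Chen and Ding (2009) used sparsity to calculate $M$, and Koller (2012) showed how to avoid drawing singular subsets. We know of no earlier bound for general sparse patterns that is free of $p$. The closest combinatorial work is that of Nešetřil, Ossona de Mendez and Zhu (2014), who color the edges of a graph so that any few color classes form a forest. One of our lemmas is a counterpart for duals of transversal matroids.

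This paper answers the question for designs whose dependencies are all forced by their zeros. Let $\nu(s,d)$ be the number of elemental sets needed in the worst case, over all $n$ and $p$. For $d\ge3$ we find that $\nu(s,d)$ is finite exactly when $d>s$, and we determine $\log\nu(s,d)$ up to an absolute constant factor throughout that range. When $d\ge50s^2$ we show that $\nu(s,d)$ is $2^sd$ up to powers of $s$. In this sense a sparse regression of any size costs about as many fits as an ordinary regression with $s$ parameters and the same redundancy.

Section 2 defines the designs and gives two examples. Section 3 introduces elemental D-estimators and derives lower bounds. Section 4 proves the upper bound for all $d>s$, and Section 5 finds the exact exponential rate for large $d$. Section 6 treats designs with further dependencies, including replicated designs and power networks. Section 7 discusses the results.

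## 2. Sparse designs

Throughout, $\mathbf X$ has rank $p$. Then $d$ is the least number of rows whose deletion lowers the rank. Equivalently, it is the least number of nonzero entries of $\mathbf X\mathbf v$ over $\mathbf v\ne\mathbf 0$.

Let $I_j=\{i:x_{ij}\ne0\}$. The family $(I_1,\dots,I_p)$ is the *pattern* of $\mathbf X$. A pattern or design is *$s$-sparse* if each index $i$ lies in at most $s$ of the $I_j$. A *transversal* is a set of $p$ distinct indices $i_1,\dots,i_p$ with $i_j\in I_j$. An *elemental set* is a set $B$ of $p$ indices whose rows form a nonsingular matrix $\mathbf X_B$. Expanding the determinant shows that every elemental set is a transversal.

DEFINITION 2.1. The design is in *sparse general position* if every transversal is an elemental set.

For a matrix without zeros this is ordinary general position.

EXAMPLE 1 (Random carriers). Suppose that the pattern is fixed and the nonzero entries have a joint density. For a transversal $B$, $\det\mathbf X_B$ is a nonzero polynomial in these entries, so sparse general position holds almost surely. Since the determinant is homogeneous in each row, the same is true if one entry of each row is fixed at a nonzero value. This covers panel models with any number of group intercepts and $s-1$ continuous carriers, whose slopes may be common or specific to each group.

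EXAMPLE 2 (Splines). Regression on B-splines of order $s\ge2$ with simple knots, at distinct abscissas, is $s$-sparse. It is in sparse general position by the theorem of Schoenberg and Whitney (1953). Cubic splines have $s=4$, whatever the number of knots.

For a set $S$ of parameters, write

$$I(S)=\bigcup_{j\in S}I_j,\qquad f(S)=|I(S)|-|S|.$$

The function $f$ is submodular, that is, $f(S\cup S')+f(S\cap S')\le f(S)+f(S')$. By Hall's marriage theorem, some transversal avoids a set $A$ of indices if and only if

$$|A\cap I(S)|\le f(S)\quad\text{for all }S. \tag{2.1}$$

Hence, in sparse general position,

$$d=1+\min_{S\ne\emptyset}f(S). \tag{2.2}$$

If every set of an $s$-sparse pattern has at least $b\ge s$ elements, then $|I(S)|\ge b\max\{1,|S|/s\}$ for $S\neq\emptyset$, and therefore

$$f(S)\ge b-s\quad\text{for all }S\ne\emptyset. \tag{2.3}$$

## 3. Elemental D-estimators

### 3.1. Definitions

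The breakdown point of an estimator at a sample is the smallest fraction of observations $(\mathbf x_i,y_i)$ whose replacement can make the estimate unbounded or undefined. The replacements are arbitrary, and their carriers need not respect the pattern.

Put $h=n-m=[(n+M+2)/2]$, an optimal quantile index of Mili and Coakley (1996). Let $D$ be one of their objective functions. It is a function of the ordered absolute residuals $|r|_{(1)},\dots,|r|_{(h)}$ that is nondecreasing in each and tends to infinity with $|r|_{(h)}$ when the others are fixed. Least median of squares and least trimmed squares are examples.

Let $\mathcal B$ be a list of elemental sets of $\mathbf X$. Like $h$, it is fixed before contamination. In sparse general position both can be chosen from the pattern alone. At any sample, the *elemental D-estimator* $T_{\mathcal B}$ computes the exact fit for each $B\in\mathcal B$ that is nonsingular at that sample, and returns the first fit with the smallest value of $D$. It is regression equivariant.

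DEFINITION 3.1. A list is *$\ell$-resistant* if every set of at most $\ell$ indices is disjoint from some member of the list.

The following criterion adapts the argument of Rousseeuw and Bassett (1991).

THEOREM 3.1. *At a sample with design $\mathbf X$, the estimator $T_{\mathcal B}$ has breakdown point $(m+1)/n$ if and only if $\mathcal B$ is $m$-resistant.*

PROOF. Suppose that a set $A$ with $|A|\le m$ meets every $B\in\mathcal B$. Adding $L$ to the responses in $A$ shifts each candidate fit by $L$ times a nonzero vector. Letting $L\to\infty$ causes breakdown.

Conversely, let $\mathcal B$ be $m$-resistant. Let $a$ be the largest absolute residual of any elemental fit at the original sample. After at most $m$ replacements, some $B\in\mathcal B$ is untouched, and its fit has at least $h$ absolute residuals not exceeding $a$. The selected fit therefore satisfies

$$D(0,\dots,0,|r|_{(h)})\le D(|r|_{(1)},\dots,|r|_{(h)})\le D(a,\dots,a).$$

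Thus $|r|_{(h)}$ is bounded by a constant depending only on the original sample. At least $h-m\ge M+1$ of the $h$ smallest residuals belong to untouched observations, whose rows span $\mathbb R^p$. There are finitely many such sets of rows, so the fit is bounded. The breakdown point is thus at least $(m+1)/n$, and Theorem 3.1 of Mili and Coakley (1996) gives equality. □

Let $\nu(\mathbf X)$ be the least length of an $m$-resistant list of elemental sets. Let $\nu(s,d)$ be the supremum of $\nu(\mathbf X)$ over all $s$-sparse designs in sparse general position with redundancy $d$. If $d\le2$, then $m=0$ and one set suffices.

REMARK 3.1. For every design,

$$m+1\le\nu(\mathbf X)\le1+p+\dots+p^m. \tag{3.1}$$

The lower bound follows by placing one outlier in each listed set [compare Hawkins and Olive (2002)]. For the upper bound, start from $F=\emptyset$, list an elemental set $B$ avoiding $F$, and, if $|F|<m$, repeat with $F\cup\{i\}$ for each $i\in B$.

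### 3.2. Lower bounds

THEOREM 3.2. *Let $d\ge3$.*

(i) *If $d\le s$, then $\nu(s,d)=\infty$. More precisely, for each $p$ one of the designs under consideration has $\nu(\mathbf X)\ge(p/d)^m$.*

(ii) *If $d>s$, then $\nu(s,d)\ge\rho^m$, where $\rho=d/(d-s)$.*

(iii) *If $d\ge2s^2$, then $\nu(s,d)\ge2^sd/(11s)$.*

PROOF. An elemental set avoids a fraction $\binom{n-p}{m}/\binom nm\le(1-p/n)^m$ of the $m$-sets. Hence

$$\nu(\mathbf X)\ge(1-p/n)^{-m}. \tag{3.2}$$

Put $s'=\min(s,d)$, $a_j=[(j-1)d/s']$, $I_j=\{a_j+1,\dots,a_j+d\}$ and $n=a_p+d$. Since $a_{j+s'}=a_j+d$, this pattern is $s$-sparse. Since the $a_j$ increase strictly, $f(S)\ge d-1$ for $S\ne\emptyset$, with equality for singletons. Filling the pattern as in Example 1 gives a design with redundancy $d$, by (2.2). If $d\le s$, then $n=p+d-1$, and (3.2) gives (i). If $d>s$, then $p/n\to s/d$ as $p\to\infty$, and (3.2) gives (ii).

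For (iii), take a design in general position with $p=s$ and $n=d+s-1$. Consider an $m$-resistant list of length $N$. As in Alon (1990), select each index independently with probability $q=(1-1/s)/2$, and then add one index from each listed set that was missed. The resulting set meets the whole list, so it has at least $m+1\ge d/2$ elements. Taking expectations,

$$\frac d2\le qn+N(1-q)^s\le\frac d2-\frac d{4s}+eN2^{-s}.$$

Since $4e<11$, (iii) follows. □

## 4. An upper bound that is free of the dimension

We now show that the condition $d>s$ is sufficient, and that Theorem 3.2(ii) and (3.1) give the right order for $\log\nu(s,d)$. The plan is to color the observations with a bounded number of colors, in such a way that deleting a prescribed number of color classes always leaves a transversal.

### 4.1. Thinning and splitting a pattern

The first lemma is due to Lovász (1970). The second is the multicolor form of the theorem of Beck and Fiala (1981); see Doerr and Srivastav (2003). We include the short proofs.

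LEMMA 4.1. *Suppose that $f(S)\ge k-1$ for all $S\ne\emptyset$, where $k\ge1$ is an integer. Then the $I_j$ can be replaced by subsets of exactly $k$ elements without losing this property.*

PROOF. Delete elements from the sets as long as the property is preserved, and suppose that some $|I_j|>k$ at the end. For each $i\in I_j$ there is then a set $S_i\ni j$ with $f(S_i)=k-1$ and $i\notin I(S_i\setminus\{j\})$. By submodularity, $S=\bigcap_iS_i$ also has $f(S)=k-1$, so $S\ne\{j\}$. But $I_j$ is disjoint from $I(S\setminus\{j\})$. This gives $f(S)=f(S\setminus\{j\})+|I_j|-1>k-1$, a contradiction. □

LEMMA 4.2. *For an $s$-sparse pattern and an integer $g\ge1$, the indices can be partitioned into classes $R_1,\dots,R_g$ such that $\big||I_j\cap R_c|-|I_j|/g\big|\le2s$ for all $j$ and $c$.*

PROOF. Start with the fractional assignment $\xi_{ic}=1/g$. Call a variable floating if it lies in $(0,1)$. Call a pair $(j,c)$ active if more than $2s$ of the $\xi_{ic}$, $i\in I_j$, are floating.

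Suppose that $F>0$ variables are floating. Since $\sum_c\xi_{ic}=1$, at most $F/2$ indices have a floating variable. By sparsity, fewer than $F/2$ pairs are active. We can therefore move the floating variables along a line, preserving every $\sum_c\xi_{ic}$ and the sums $\sum_{i\in I_j}\xi_{ic}$ of the active pairs, until another variable reaches 0 or 1. Repeat until none is floating. The sum of a pair changes only after the pair becomes inactive, and then by at most $2s$. □

### 4.2. Counting closed sets

In this subsection the pattern is $s$-sparse and every $I_j$ has exactly $k>s$ elements. Put $t=k-s$ and $\gamma=k/t$.

Given $S$, let $a_i$ count the $j\in S$ with $i\in I_j$, and let $b_i$ count the $j\notin S$ with $i\in I_j$. Then $\sum_ia_i=k|S|$ and $k-a_i\ge t+b_i$. Summing over $I(S)$ gives

$$kf(S)\ge t|I(S)|+\sum_{j\notin S}|I_j\cap I(S)|. \tag{4.1}$$

In particular, $|I(S)|\le\gamma f(S)$, and $f(S)>0$ for $S\neq\emptyset$.

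Join two parameters $j$ and $j'$ when $I_j\cap I_{j'}\ne\emptyset$. Connectedness refers to this graph. The function $f$ is additive over the connected components of a set. Call $S$ *closed* if $f(S')>f(S)$ for every $S'\supsetneq S$.

By submodularity, there is a largest set $\operatorname{cl}(J)$ minimizing $f$ over the supersets of $J$, and it is closed. It has two further properties.

(a) If $J$ is connected, so is $\operatorname{cl}(J)$. Otherwise the component containing $J$ would have a smaller value of $f$.

(b) If $J\subseteq S$ and $S$ is closed, then $\operatorname{cl}(J)\subseteq S$. Indeed,
$$f(S\cup\operatorname{cl}(J))\le f(S)+f(\operatorname{cl}(J))-f(S\cap\operatorname{cl}(J))\le f(S).$$

The next lemma is the main step. Its branching scheme is modeled on the counting of important separators in graphs [Marx (2006); Chen, Liu and Lu (2009)]. Distinguishing two kinds of branching makes the base of the bound depend only on $\gamma$.

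LEMMA 4.3. *At most $(125\gamma^2)^w$ closed connected sets $S$ with $f(S)=w$ contain a given parameter $j_0$.*

PROOF. We recover $S$ by asking questions. Start with $J=\operatorname{cl}(\{j_0\})$. As long as some $j\notin J$ with $I_j\cap I(J)\ne\emptyset$ has not been asked about, take the smallest such $j$ and ask whether $j\in S$. If the answer is yes, replace $J$ by $\operatorname{cl}(J\cup\{j\})$. By (b), $J\subseteq S$ throughout. Since $S$ is connected, $J=S$ at the end.

Call a question heavy if $|I_j\cap I(J)|\ge k/2$ when it is asked, and light otherwise. Three bounds hold.

1. There are at most $w$ yes answers, because $J$ is always closed and so each yes increases $f(J)$.
2. There are at most $kw$ no answers, of which at most $2w$ are heavy. This follows from the last sum in (4.1).
3. There are at most $2w/t$ light yes answers, because each adds more than $k/2$ indices to $I(J)$, while $|I(S)|\le kw/t$.

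Record the heavy answers and the light answers in two strings, padded with no's to lengths $3w$ and $2kw$. Earlier answers determine whether there is a next question and of which kind it is. The two strings therefore determine $S$. There are at most $8^w$ heavy strings, and the number of light strings is at most

$$\sum_{l\le2w/t}\binom{2kw}{l}\le k^{2w/t}(1+1/k)^{2kw}\le(e^2k^{2/t})^w.$$

Finally, $k^{2/t}=\gamma^{2/t}t^{2/t}\le\gamma^2e^{2/e}$ and $8e^{2+2/e}<125$. □

### 4.3. Coloring the observations

We use the local lemma of Erdős and Lovász in the following form [Alon and Spencer (2016), Lemma 5.1.1]. Consider finitely many events, each determined by a set $E$ of independent random variables. Suppose that there are numbers $z_E\in(0,1)$ such that the event indexed by $E$ has probability at most $z_E\prod(1-z_{E'})$, the product being over the other sets $E'$ that meet $E$. Then with positive probability none of the events occurs.

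LEMMA 4.4. *Let $k>s$ and $1\le\ell\le2k/3$ be integers, and put $\gamma=k/(k-s)$. An $s$-sparse pattern with $f(S)\ge k-1$ for all $S\ne\emptyset$ has an $\ell$-resistant list of at most $(C_0\gamma^9)^\ell$ transversals, where $C_0$ is an absolute constant.*

PROOF. By Lemma 4.1 we may assume that all $|I_j|=k$, since a transversal of the thinned pattern is a transversal of the original one.

Call $E$ an *obstacle* if $E\subseteq I(S)$ and $|E|=f(S)+1$ for some nonempty closed connected set $S$. An obstacle has size $w\ge k$. To specify an obstacle of size $w$ containing a given index $i$, choose $j_0\in S$ with $i\in I_{j_0}$, then $S$, and then $w-1$ further elements of $I(S)$. We have $|I(S)|\le\gamma(w-1)$ and $s<w\le2^w$. By Lemma 4.3, the number of these obstacles is at most

$$s(125\gamma^2)^{w-1}(e\gamma)^{w-1}\le(680\gamma^3)^w. \tag{4.2}$$

Put $\lambda=\lceil12000\gamma^3\rceil$ and $K=\lambda^3\ell$. Color the indices independently and uniformly with $K$ colors. Since $\ell\le2w/3$, an obstacle of size $w$ receives at most $\ell$ colors with probability at most

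$$\binom K\ell(\ell/K)^w\le e^\ell\lambda^{-3(w-\ell)}\le(e/\lambda)^w.$$

Let $z_E=(2e/\lambda)^{|E|}$. By (4.2), $\sum_{E\ni i}z_E\le\sum_{w\ge1}3^{-w}=1/2$ for each $i$. Consequently $\prod_{E\ni i}(1-z_E)\ge1/2$, and

$$z_E\prod_{E'\cap E\ne\emptyset}(1-z_{E'})\ge z_E2^{-|E|}=(e/\lambda)^{|E|}.$$

The local lemma gives a coloring in which every obstacle has more than $\ell$ colors.

Let $U$ be a union of $\ell$ color classes, and suppose that no transversal avoids it. By (2.1), $|U\cap I(J)|>f(J)$ for some $J$, which by additivity may be taken connected. Then $S=\operatorname{cl}(J)$ is closed and connected, and $|U\cap I(S)|>f(J)\ge f(S)$. Thus $U$ contains an obstacle, which is impossible.

For each set of $\ell$ colors, list one transversal avoiding them. The list is $\ell$-resistant and has length at most $\binom K\ell\le(e\lambda^3)^\ell$. □

THEOREM 4.1. *There is an absolute constant $C$ such that, for $d>s$ and $d\ge3$,*

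$$\max\{m+1,\rho^m\}\le\nu(s,d)\le(m+1)\rho^{Cm},\qquad\rho=\frac d{d-s}. \tag{4.3}$$

PROOF. The lower bound is given by (3.1) and Theorem 3.2(ii). For the upper bound, suppose first that $d<12s$. By (2.2), Lemma 4.4 applies with $k=d$ and $\ell=m$. Since $\rho>12/11$, the constant $C_0$ is at most a fixed power of $\rho$, and (4.3) follows.

Now let $d\ge12s$. Thin the sets to size $d$, and apply Lemma 4.2 with $g=[d/(12s)]$. Put $\mu=d/g$, so that $12s\le\mu<24s$. By (2.3), the pattern restricted to any one class has $f(S)\ge\mu-3s\ge3\mu/4$ for $S\neq\emptyset$.

Apply Lemma 4.4 within each class, with $k=\lceil3\mu/4\rceil$ and $\ell=[\mu/2]$. Here $\gamma\le9/8$ and $\ell<12s$, so each class yields at most $C_1^s$ transversals, where $C_1$ is absolute. A set of at most $m$ indices has at most $\ell$ members in some class. The combined list is therefore $m$-resistant. Its length is at most $gC_1^s$, and (4.3) follows from $g\le m+1$ and $\rho^m\ge e^{sm/d}\ge e^{s/4}$. □

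For $d\ge2s$ we have $\rho^m\le2^s$, so that $\nu(s,d)\le2^{Cs}d$. At the threshold $d=s+1$, the order of $\log\nu(s,d)$ rises to $s\log s$.

REMARK 4.1. These lists can be built in expected time polynomial in $n$ and in the upper bound (4.3). Lemmas 4.1 and 4.2 require only submodular minimization and linear algebra. In Lemma 4.4, the algorithm of Moser and Tardos (2010) needs on average at most $\sum_Ez_E/(1-z_E)\le n$ recolorings. An obstacle to recolor is found by one bipartite matching computation for each set of $\ell$ colors, followed by the computation of $\operatorname{cl}(J)$.

## 5. The exponential rate for large redundancy

Theorem 4.1 leaves the constant in the exponent open. When $d$ is large, a different construction identifies it.

### 5.1. A random transversal

Consider an $s$-sparse pattern in which all $|I_j|=k\ge9s$. We make three preparations.

1. Put $g=[k/(3s)]\ge k/(4s)$. Lemma 4.2 gives classes $R_1,\dots,R_g$ with $s\le|I_j\cap R_c|\le6s$. By (2.3) and Hall's theorem, each $R_c$ contains a transversal $\{b_c(1),\dots,b_c(p)\}$, with $b_c(j)\in I_j$.
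2. Each $I_j$ meets at most $k(s-1)$ other sets. Assign colors $\chi(j)\in\{1,\dots,ks\}$ to the parameters so that intersecting sets have different colors.
3. Number the elements of each $I_j$ from 1 to $k$.

Draw $(\omega,c)$ uniformly from $\Omega=\{1,\dots,k\}^{ks}\times\{1,\dots,g\}$. Parameter $j$ *proposes* the element $u_j$ of $I_j$ in position $\omega_{\chi(j)}$. It is *displaced* if $u_j\in R_c$ or if another parameter also proposes $u_j$. Let $B(\omega,c)$ consist of $u_j$ for each $j$ that is not displaced and $b_c(j)$ for each $j$ that is. These indices are distinct, so $B(\omega,c)$ is a transversal.

LEMMA 5.1. *If $1\le\ell<k$ and $|A|\le\ell$, then*

$$P\{B(\omega,c)\cap A=\emptyset\}\ge\Big(1-\frac\ell k\Big)^s\Big(1-\frac{28s^2\ell}{k(k-\ell)}\Big). \tag{5.1}$$

PROOF. For a color $a$, let $F_a$ be the set of positions occupied by elements of $A$ in the sets $I_j$ of color $a$. Those sets are disjoint, so $|F_a|\le\ell$. By sparsity, $\sum_a|F_a|\le s\ell$. Let $\mathcal E$ be the event that $\omega_a\notin F_a$ for every $a$, that is, that no element of $A$ is proposed. Concavity of $\log(1-x)$ gives

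$$P(\mathcal E)=\prod_a(1-|F_a|/k)\ge\prod_a(1-\ell/k)^{|F_a|/\ell}\ge(1-\ell/k)^s.$$

Given $\mathcal E$ and $c$, the $\omega_a$ are independent, and each takes any value with probability at most $1/(k-\ell)$. Hence $u_j\in R_c$ with probability at most $6s/(k-\ell)$. Given $u_j$, at most $s-1$ other parameters can propose it, and their colors differ from $\chi(j)$. Thus $j$ is displaced with probability at most $7s/(k-\ell)$.

On $\mathcal E$, an index $i\in A$ enters $B(\omega,c)$ only if $c$ is the class of $i$ and the unique $j$ with $b_c(j)=i$, if there is one, is displaced. This has conditional probability at most $7s/\{g(k-\ell)\}\le28s^2/\{k(k-\ell)\}$. Summing over $i\in A$ proves (5.1). □

The lemma gives the sparse counterpart of the classical probability $(1-\varepsilon)^p$. Let $\pi(\mathbf X,\ell)$ be the largest number such that some random elemental set avoids each fixed set of at most $\ell$ indices with at least that probability.

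THEOREM 5.1. *Fix $s$ and $0<\varepsilon<1$. With the infimum taken over all $s$-sparse designs in sparse general position with redundancy $d$,*

$$\lim_{d\to\infty}\ \inf_{\mathbf X}\ \pi(\mathbf X,[\varepsilon d])=(1-\varepsilon)^s.$$

PROOF. For the lower bound, thin the sets to size $k=d$ and apply (5.1). For the upper bound, take a design in general position with $p=s$ and $n=d+s-1$. Averaging over all $\ell$-sets gives $\pi(\mathbf X,\ell)\le\binom{n-\ell}{s}/\binom ns\le(1-\ell/n)^s$. □

### 5.2. A fixed list

A union bound over all sets of outliers would introduce a factor $\log n$. We avoid it by using the fact that parameters of the same color share their randomness.

THEOREM 5.2. *There is an absolute constant $C$ such that, for $d\ge50s^2$,*

$$\frac{2^sd}{11s}\le\nu(s,d)\le Cs^3\log(2s)\,2^sd. \tag{5.2}$$

PROOF. The lower bound is Theorem 3.2(iii). For the upper bound, thin the sets to size $d$, and use Lemma 4.2 to split the indices into $G=[d/(50s^2)]$ blocks. Put

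$$\mu=d/G,\qquad k=\lceil\mu-2s\rceil,\qquad\ell=[\mu/2].$$

Then $48s^2\le k<100s^2$ and $\ell/k\le1/2+1/(48s)$. Any set of at most $m$ indices has at most $\ell$ members in some block. It therefore suffices to find an $\ell$-resistant list within each block.

Fix a block, keep exactly $k$ elements of each $I_j$ in it, and construct $B(\omega,c)$ there. The right side of (5.1) is at least

$$2^{-s}\cdot\frac{23}{24}\Big(1-\frac{28}{48}\cdot\frac{25}{23}\Big)>\frac{2^{-s}}3.$$

Define the *label* of an index $i$ to be the number of its class among $R_1,\dots,R_g$, together with the set of pairs ($\chi(j)$, position of $i$ in $I_j$) for $I_j\ni i$. There are at most $g(k^2s+1)^s\le k^{4s}$ labels. Together with $(\omega,c)$, the label determines whether $i\in R_c$ and how many parameters propose $i$.

It follows that the subset $\{(\omega,c):i\in B(\omega,c)\}$ of $\Omega$ is determined by the following data: the label of $i$ and, if $i=b_{c'}(j)$ for some $c'$ and $j$, the color $\chi(j)$ and the labels of the $k$ elements of $I_j$ in order. The number of distinct such subsets is therefore at most

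$$(ks+1)k^{4s(k+1)}\le k^{5sk}.$$

As $A$ ranges over the nonempty sets of at most $\ell$ indices, there are thus at most $k^{5sk\ell}$ distinct events $\{B(\omega,c)\cap A=\emptyset\}$.

Draw $Q=\lceil16\cdot2^ssk\ell\log k\rceil$ independent points of $\Omega$. The probability that one of these events contains none of the points is at most

$$\exp\{5sk\ell\log k-Q2^{-s}/3\}<1.$$

Hence the block has an $\ell$-resistant list of length $Q$. Since $G\ell\le d/2$ and $k<100s^2$, the total length $GQ$ satisfies (5.2). □

## 6. Designs with further dependencies

We now drop sparse general position. The assumption is not needed when $s=2$, but it cannot be removed when $s=3$.

### 6.1. Two or three entries per row

The first result covers additive two-way layouts with arbitrary cell counts and networks of measured differences. It rests on the theorem of Edmonds (1965): a finite family $W$ of vectors spanning $\mathbb R^p$ contains $d$ disjoint bases if and only if $|W\setminus F|\ge d(p-\operatorname{rank}F)$ for every $F\subseteq W$. For graphs, the packing below is the classical one of Tutte and Nash-Williams.

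THEOREM 6.1. *Every 2-sparse design of full rank satisfies $\nu(\mathbf X)\le d$.*

PROOF. Let $W$ contain two copies of each row. For $F\subseteq W$, let $V$ be the space orthogonal to $F$, of dimension $q=p-\operatorname{rank}F$. Join two parameters when a row of $F$ involves both. On each connected component, one coordinate of $\mathbf v\in V$ determines the others. Hence $V$ has a basis $\mathbf v_1,\dots,\mathbf v_q$ with disjoint supports.

Each $\mathbf X\mathbf v_l$ has at least $d$ nonzero entries, and a row contributes to at most two of these vectors. So at least $dq/2$ rows are not orthogonal to $V$, and $|W\setminus F|\ge dq$. We obtain $d$ elemental sets such that each observation lies in at most two of them. Any $m$ outliers meet at most $2m<d$ of these sets. □

THEOREM 6.2. *There are a constant $\kappa>0$ and 3-sparse designs, with $p$ and $d$ arbitrarily large, such that $d\le p$ and $\nu(\mathbf X)\ge2^{\kappa p}$. They are obtained by replicating rows of designs in sparse general position.*

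PROOF. Valiant (1976) showed that there are directed acyclic graphs with $k$ inputs, $k$ outputs and $O(k)$ edges in which any $l$ inputs can be joined to any $l$ outputs by $l$ vertex-disjoint paths. Replacing the edges entering each vertex by a binary tree, we may assume that all in-degrees are at most 2 and that there are $p=O(k)$ vertices.

Introduce a parameter $\theta_v$ for each vertex. For each input and each output, take a *light* row measuring $\theta_v$. For each vertex $v$ other than an input, take a *heavy* row measuring $\theta_v-\sum_{u\to v}a_{uv}\theta_u$, where the $a_{uv}$ are independent Gaussian variables. By Example 1 this design is almost surely in sparse general position. Replace each heavy row by $k+1$ copies.

The heavy rows have rank $p-k$. On their null space, the outputs are a linear function of the inputs. By the lemma of Lindström (1973), each minor of this linear map is a signed sum of the weights of systems of vertex-disjoint paths. Distinct systems give distinct monomials, so every minor is almost surely nonzero. Any $k$ light rows are therefore independent on the null space.

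Thus a nonzero vector in the null space changes at least $k+1$ light rows, and equality can occur. A vector outside it changes at least $k+1$ heavy rows. Hence $d=k+1\le p$ and $m=[k/2]$.

Every elemental set contains at least $k$ of the $2k$ light rows. It avoids at most a fraction $2^{-m}$ of their $m$-subsets, so $\nu(\mathbf X)\ge2^{[k/2]}$. □

### 6.2. Power networks

In the linearized model of Example 2 of Mili and Coakley (1996), the parameters are the phase angles at the nodes of a connected network, with one angle set to 0. A flow meter on a line $uv$ measures $\beta_{uv}(\theta_u-\theta_v)$, where $\beta_{uv}>0$. An injection meter measures the total flow leaving a node. We allow at most one injection meter at each node.

THEOREM 6.3. (i) *If every line has a flow meter, then $\nu(\mathbf X)\le4p^2d^3$.*

(ii) *For each $k\ge2$, there is a network with some unmetered lines for which $p=3k-1$ and $\nu(\mathbf X)\ge2^{[k/2]}$.*

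PROOF. Part (i) follows the use of tree packings by Karger (2000). The redundancy $d_0\le d$ of the flow rows alone is the least number of flow meters on a cut. Shifting the angles on one side of such a cut changes $d_0$ flows and at most $2d_0$ injections. Hence $d\le3d_0$.

The proof of Theorem 6.1 gives $d_0$ elemental sets, with each observation in at most two of them. Since $2m/d_0<3$, one of these sets contains at most two outliers. From each of them, delete at most two members in all possible ways. Then fill the vacancies one at a time, trying each of $m+1$ fixed rows outside the current span. Such rows exist because $d\ge m+1$, and one of them is clean. The resulting list is $m$-resistant and has length at most $d_0\{1+p(m+1)\}^2\le4p^2d^3$.

For (ii), take a complete graph on $2k$ nodes, including the reference node, with meters on all its lines and nodes. Join each of $k$ further unmetered nodes to all these nodes by unmetered lines with generic coefficients. The flow rows have rank $2k-1$, and a vector outside their null space changes at least $2k-1$ flows. On this $k$-dimensional null space the $2k$ injection rows are in general position. Thus $d=k+1$, and every elemental set contains at least $k$ injections. We conclude as in Theorem 6.2. □

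## 7. Discussion and future work

For $s$-sparse designs in sparse general position, the worst-case number of elemental fits needed for the maximal breakdown point changes character at $d=s$. For $3\le d\le s$ it grows like $p^m$. For $d>s$ it is bounded independently of $n$ and $p$, and for $d\ge50s^2$ it is $2^sd$ up to powers of $s$. Sparsity and replication enter the breakdown bound in the same way, through $M$, but Theorem 6.2 shows that they can have very different effects on the cost of attaining it.

The lower bounds concern estimators that select from a list of elemental fits, not arbitrary algorithms. The upper bounds concern breakdown, not efficiency or the size of the bias. An elemental fit is best regarded as a starting value. The proof of Theorem 3.1 shows that any refinement that does not increase $D$ still withstands $m$ outliers.

Several questions remain. The constants in Theorem 4.1 are large, and the two sides of (5.2) differ by a factor of order $s^4\log(2s)$. It would be useful to know how close the nonsingular subsampling of Koller (2012) comes to the probability in Theorem 5.1. We also do not know whether the dependence on $p$ can be removed from Theorem 6.3(i).
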